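# Perfect Simulation of Penetrable Spheres: a Short Proof by Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thönnes [12] adapted Fill's rejection sampler to the penetrable spheres mixture model in a bounded window. She showed that it stops with probability one and returns an exact sample which is independent of the number of transitions used. Her proof, like the later general proof of Fill, Machida, Murdoch and Rosenthal [3], rests on the conditional law of a time-reversed chain. We give a short proof of her theorem, for the same algorithm and all parameter values, in which no such law has to be found. A Gibbs update is viewed as an interchange of two Poisson patterns with the same conditional distribution, and the acceptance test turns out to read only the patterns left behind by these interchanges. Beyond elementary probability, the only tool is the independence of a Poisson process on disjoint sets.

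**Keywords:** Perfect Simulation, Point Processes, Rejection Sampling, User Impatience Bias, Gibbs Sampler, Penetrable Spheres Mixture Process.

**AMS subject classifications:** Primary 65C05, Secondary 60G55, 60J05.

## 1 Perfect Simulation and User Impatience

A perfect simulation algorithm uses a random number of Markov transitions to produce an exact sample from a distribution $\pi$. In Coupling from the Past [11] this number generally depends on the sample, so a user who abandons long runs introduces a bias. Fill [2] designed a rejection sampler without this defect for finite chains with a monotone time reversal.

Thönnes [12] combined Fill's method with the Gibbs sampler of Häggström, Van Lieshout and Møller [5] for the penetrable spheres mixture model [13]. Her main result [12, section 8] is that, for every bounded window and all positive parameters, the algorithm stops almost surely and its output is exact and free of user impatience bias. This is Theorem 7.1 below. As in [2, 3, 12], running time is counted in transitions, not in processor time.

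## 2 Earlier proofs for Fill's algorithm

The proof in [12] follows [2]. It computes the density of the reversed trajectory given both endpoints, and from this the acceptance probability. It then uses detailed balance and a partial order to recognise a rejection sampler. Termination comes from ergodicity. Further extensions of Fill's method are due to Møller and Schladitz [6].

The simplest earlier argument known to us is that of Murdoch and Rosenthal [7] and Fill, Machida, Murdoch and Rosenthal [3, 4], which covers general chains. In a stationary chain, coalescence depends only on the driving variables, and so is independent of the initial state. One then shows that the algorithm generates the same variables in another order. To obtain the theorem of [12] in this way (see [4, sections 3 and 4.3]) one has to

1. identify the reversed kernel and the conditional law of the reversed path;
2. find the conditional law of the driving variables given the path, and check that the acceptance test amounts to sampling from it;
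3. show that the test detects coalescence from all initial states.

We borrow from [3, 4] the device of proving independence in a stationary run and conditioning afterwards. The three tasks above are replaced by one symmetry (Lemma 5.1) and one set inclusion (Lemma 6.1). Two observations make this possible. The extra points needed by the acceptance test can be taken to be the points which the Gibbs sampler discards. Once these points are kept, a Gibbs update is just an interchange of two patterns.

Writing a Markov transition as a measure-preserving map of state and noise is a known idea; see Neal [9] and the related work of Murray and Elliott [8]. That iterating such a map leaves independent variables behind is a form of Burke's property; see [1] and [10, Remark 2]. Our contribution is the particular map for this sampler and its identification with the acceptance test. None of the cited results is used in the proof.

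Section 3 introduces the model. Sections 4 to 6 treat the proposal, the exchange and the acceptance test, and section 7 proves the theorem. Section 8, which is not needed for the theorem, recovers the quantitative formulae of [12].

## 3 The penetrable spheres mixture model

Fix a bounded Borel set $W\subseteq\mathbb R^d$ and parameters $\beta_1,\beta_2,R>0$. Write $|\cdot|$ for volume and put $\varepsilon=e^{-\beta_1|W|}$. A *pattern* is a finite subset of $W$. For a pattern $x$ let
$$[x]=\{u\in W:\ \|u-\xi\|\le R\text{ for some }\xi\in x\}.$$
Patterns $x$ and $y$ are *compatible* if $x\cap[y]=\emptyset$, or equivalently $y\cap[x]=\emptyset$.

The mixture model $\pi$ is the law of two independent Poisson processes $X,Y$ on $W$, of intensities $\beta_1,\beta_2$, conditioned to be compatible. Since the empty pattern is compatible with every pattern,
$$q:=\pi(X=\emptyset)\ge\varepsilon>0 .$$

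We use the following standard fact.

**(P)** *The parts of a Poisson process inside and outside a fixed Borel set are independent Poisson processes, of the original intensity, on the two regions.*

By (P), conditioning a Poisson process to avoid a set gives a Poisson process on the complement. Hence, under $\pi$,
$$X\text{ given }Y\text{ is Poisson}(\beta_1)\text{ on }W\setminus[Y],\qquad Y\text{ given }X\text{ is Poisson}(\beta_2)\text{ on }W\setminus[X].\tag{1}$$

## 4 The Proposal algorithm

The proposal $(x_N,y_N)$ is the result of $N\ge1$ Gibbs sweeps from a starting pair $(x_0,y_0)$. The acceptance test of [12] also needs patterns $r_1,\dots,r_N$. Given the trajectory these are independent, and $r_k$ is Poisson$(\beta_1)$ on $[y_k]$. The sweeps never read $r_k$, so we may draw it as soon as $y_k$ is known.

```
Proposal(N, x_0, y_0):
   for k = 1 to N
      y_k ~ Poisson(β_2) on W \ [x_{k-1}]
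      x_k ~ Poisson(β_1) on W \ [y_k]
      r_k ~ Poisson(β_1) on [y_k]
```

Let $A_1,\dots,A_N$ be Poisson$(\beta_1)$ and $B_1,\dots,B_N$ be Poisson$(\beta_2)$ on $W$, independent of one another and of the starting pair. By (P), the three draws in sweep $k$ can be realised as
$$y_k=B_k\setminus[x_{k-1}],\qquad x_k=A_k\setminus[y_k],\qquad r_k=A_k\cap[y_k].\tag{2}$$
We use this realisation from now on.

## 5 The exchange step

Each update in (2) takes the new component out of $B_k$ or $A_k$. Putting the old component in its place gives the *leftover patterns*
$$B_k'=y_{k-1}\cup\big(B_k\cap[x_{k-1}]\big),\qquad A_k'=x_{k-1}\cup\big(A_k\cap[y_k]\big).\tag{3}$$

**Lemma 5.1** *If $(x_0,y_0)$ has law $\pi$, then*
$$(x_N,y_N,B_1',A_1',\dots,B_N',A_N')\ \overset{\mathcal D}{=}\ (x_0,y_0,B_1,A_1,\dots,B_N,A_N).$$
*In particular, $(x_N,y_N)$ has law $\pi$ and is independent of the leftover patterns.*

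**Proof:** Let $(X,Y)$ have law $\pi$, and let $A$ be an independent Poisson$(\beta_1)$ process on $W$. Given $Y$, the three patterns
$$X,\qquad A\setminus[Y],\qquad A\cap[Y]$$
are independent and the first two have the same law, by (P) and (1). Interchanging the first two shows that
$$\big(A\setminus[Y],\ Y,\ X\cup(A\cap[Y])\big)\ \overset{\mathcal D}{=}\ (X,Y,A).$$
This remains true if variables independent of $(X,Y,A)$ are appended to both sides. The same holds with the roles of the two types reversed.

Now start from the list $(x_0,y_0,B_1,A_1,\dots,B_N,A_N)$. For $k=1,\dots,N$ replace $(y_{k-1},B_k)$ by $(y_k,B_k')$, and then $(x_{k-1},A_k)$ by $(x_k,A_k')$. By (2) and (3) each replacement is an interchange of the kind just described, so each in turn preserves the law of the list. □

## 6 The Acceptance algorithm

The test of [12] passes backwards through the stored patterns.

```
Acceptance:
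   w_N ← ∅
   for k = N down to 1
      v_{k-1} ← (x_{k-1} ∪ r_k) \ [w_k]
      w_{k-1} ← y_{k-1} \ [v_{k-1}]
   accept if v_0 = ∅
```

The patterns $\tilde v_j,\tilde w_j,\tilde r_j$ of [12], all understood to lie in $W$, are our $v_{N-j},w_{N-j},r_{N-j+1}$. There $x_0=\emptyset$, and the criterion is written as $(v_0,w_0)=(\emptyset,y_0)$. This is the same as $v_0=\emptyset$, because $w_0=y_0\setminus[v_0]$.

**Lemma 6.1** *For any starting pair and $1\le k\le N$ we have $x_{k-1}\subseteq v_{k-1}$ and*
$$v_{k-1}=A_k'\setminus[w_k],\qquad w_{k-1}=B_k'\setminus[v_{k-1}].\tag{4}$$
*In particular, $x_0\subseteq v_0$, and $v_0$ is a function of the leftover patterns alone.*

**Proof:** By construction $w_k\subseteq y_k$, and $y_k$ is compatible with $x_{k-1}$. So removing $[w_k]$ deletes no point of $x_{k-1}$, which gives $x_{k-1}\subseteq v_{k-1}$.

The first identity in (4) holds because $A_k'=x_{k-1}\cup r_k$. The second holds because $B_k'$ differs from $y_{k-1}$ only inside $[x_{k-1}]\subseteq[v_{k-1}]$. Finally, the recursion (4) starts from the constant $w_N=\emptyset$. □

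## 7 The Rejection Sampling algorithm

The complete algorithm makes independent runs from $x_0=\emptyset$, doubling $N$ after each rejection. In [12] the pattern $y_0$ is chosen with $[y_0]=W$, but it affects neither the proposal nor $v_0$.

```
RejectionSampling(N):
   run Proposal(N, ∅, y_0)
   if Acceptance accepts
      return (x_N, y_N)
   else
      return RejectionSampling(2N)
```

Let $I$ be the number of runs and $Z$ the output.

**Theorem 7.1** (Thönnes [12]) *For every bounded Borel set $W$, all $\beta_1,\beta_2,R>0$ and every initial $N\ge1$, the number $I$ is almost surely finite, the output $Z$ has law $\pi$, and $Z$ is independent of $I$.*

**Proof:** Consider a single run of length $N$. Write $\mathbb P$ for probabilities when $x_0=\emptyset$, and $\mathbb P_\pi$ when $(x_0,y_0)$ has law $\pi$. Since $y_0$ plays no part in $(x_N,y_N,v_0)$, this triple has the same law under $\mathbb P$ as under $\mathbb P_\pi(\,\cdot\mid x_0=\emptyset)$. The conditioning event has probability $q>0$.

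By Lemma 6.1 the event $\{v_0=\emptyset\}$ is contained in $\{x_0=\emptyset\}$ and is determined by the leftover patterns. Lemma 5.1 therefore gives, for every measurable set $E$,
$$\mathbb P\big((x_N,y_N)\in E,\ \text{accept}\big)=\frac{\mathbb P_\pi\big((x_N,y_N)\in E,\ v_0=\emptyset\big)}{q}=\pi(E)\,a_N,\tag{5}$$
where $a_N=\mathbb P_\pi(v_0=\emptyset)/q$. Taking $E$ to be the whole space shows that $a_N$ is the acceptance probability.

If $x_0=\emptyset$ then $v_0\subseteq r_1\subseteq A_1$, so $a_N\ge\mathbb P(A_1=\emptyset)=\varepsilon$. The runs are independent, whence $\mathbb P(I>i)\le(1-\varepsilon)^i\to0$. Applying (5) to the $i$th run,
$$\mathbb P(Z\in E,\ I=i)=\mathbb P(I\ge i)\,a_{2^{i-1}N}\,\pi(E)=\mathbb P(I=i)\,\pi(E).\qquad\square$$

The total number of transitions is a function of $I$. Thus a user who allows at most $m\ge1$ runs obtains, conditionally on getting any output, an exact sample of $\pi$.

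The related processes treated in [5, 12] are functions of $Z$, so the same conclusions apply to them. Let $n(x)$ be the number of points of $x$, and take densities relative to a unit rate Poisson process on $W$.

- The first component of $Z$ has density proportional to $\beta_1^{n(x)}e^{-\beta_2|[x]|}$, the last factor being the chance that a Poisson$(\beta_2)$ process avoids $[x]$. This is the attractive area-interaction process, with area measured inside $W$.
- If $\beta_1=\beta_2=\beta$, the union of the components has density proportional to $\beta^{n(z)}2^{c(z)}$, where $c(z)$ counts the clusters formed by joining points at distance at most $R$. Indeed, a splitting of $z$ is compatible exactly when each cluster receives a single type. This is the continuum random-cluster model.

## 8 Acceptance probabilities and running time

The formulae of [12, Lemma 8.1 and Proposition 9.2] were not needed above, but they follow from the same two lemmas. Consider $N$ Gibbs sweeps in the opposite order, that is, updating the first type first, started with second component $w$. Let $h_N(w)\ge\varepsilon$ be the probability that they end with an empty first component. Define the separation of the proposal from $\pi$ by
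$$\operatorname{sep}(N)=\sup_{E:\,\pi(E)>0}\left\{1-\frac{\mathbb P((x_N,y_N)\in E)}{\pi(E)}\right\}.$$

**Proposition 8.1** *In a run of length $N$ from $x_0=\emptyset$, the proposal has density $h_N(y)/q$ with respect to $\pi$. For $\pi$-almost every proposal $(x,y)$, the conditional probability of acceptance is $h_N(\emptyset)/h_N(y)$. Moreover*
$$1-a_N=\operatorname{sep}(N)\le(1-\varepsilon)^N .$$

**Proof:** Let $V(w)$ be the value of $v_0$ produced by (4) when started from $w_N=w$. Under $\mathbb P_\pi$ the leftover patterns are independent Poisson processes, so $\mathbb P_\pi(V(w)=\emptyset)=h_N(w)$. In particular $a_N=h_N(\emptyset)/q$.

For any compatible starting pair, (2) and (3) give
$$A_k'\setminus[y_k]=x_{k-1},\qquad B_k'\setminus[x_{k-1}]=y_{k-1}.\tag{6}$$
Hence $V(y_N)=x_0$, and Lemma 5.1 yields $\mathbb P_\pi(x_0=\emptyset\mid x_N,y_N)=h_N(y_N)$. Bayes' rule gives the stated density. By (5), the conditional probability of acceptance is $a_N$ divided by this density.

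Also by (5), $\mathbb P((x_N,y_N)\in E)\ge a_N\pi(E)$ for every $E$. Equality holds for $E=\{y=\emptyset\}$, which has positive $\pi$-measure and on which the density equals $a_N$. Thus $\operatorname{sep}(N)=1-a_N$.

Finally, suppose that some $A_k$ is empty. Then $r_k=\emptyset$, and so $v_{k-1}=x_{k-1}$ by Lemma 6.1. By (4) and (6) the test then retraces the trajectory down to $v_0=x_0=\emptyset$. Rejection therefore requires all of $A_1,\dots,A_N$ to be nonempty, which has probability $(1-\varepsilon)^N$. □

If the first run has length one, the total number of forward sweeps is $F=2^I-1$. Independence of the runs then gives
$$\mathbb P(F>2^i-1)=\prod_{j=0}^{i-1}\operatorname{sep}(2^j),\qquad \mathbb E(F)=\sum_{i=0}^\infty 2^i\prod_{j=0}^{i-1}\operatorname{sep}(2^j)<\infty .$$

## 9 Conclusion

In equilibrium the Gibbs sampler only rearranges Poisson patterns, and its final state is independent of what it leaves behind. The acceptance test reads nothing but these leftovers, and it can succeed only if the first component was initially empty. Together these facts prove the theorem of [12].

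All that remains of reversibility is the interchange in Lemma 5.1, and all that remains of monotonicity is the inclusion in Lemma 6.1. No transition densities, upward kernels or convergence theorem are required. The argument uses the Poisson form of the conditional distributions (1), so it does not replace [3] for general chains.
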